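# Continuous Time SGD For Logistic Loss on Two Layer Neural Nets Has Only Polylogarithmically Many Slow Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized logistic loss of a depth 2 net is a Villani function, so the diffusion that models SGD at step size $s$ has a discrete spectrum of relaxation rates. Existing guarantees use only the smallest positive rate, which can be exponentially small in $1/s$. In this note we ask how many of the rates can be small. For sigmoid, tanh and SoftPlus gates and any regularization $\lambda>0$, we prove that at most $\mathrm{polylog}(1/s)$ of them lie below $s$, uniformly in the width, the input dimension and the data. Below a fixed power of $s$ the count is $O(\log^{4\kappa^2}(1/s))$, where $\kappa=\sup|\sigma''|\,\|a\|_2\max_i\|x_i\|^2/\lambda$. For sigmoid nets we show that the order $\kappa^2$ of this exponent is optimal, and that the threshold $s$ cannot be raised to $s^{1-\eta}$. The proof shows that the Gibbs measure of a net of any size is governed by polynomials of logarithmic degree in at most $4\kappa^2$ variables.

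## 1 Introduction

Few results about training neural nets hold for every width and every data set. Gopalani, Jha and Mukherjee (2024) found a structural property that does. They showed that the logistic loss $\tilde L$ of a depth 2 net, with a width-independent amount of Frobenius norm regularization, is a Villani function. By the theory of Shi, Su and Jordan (2023), the diffusion

$$dW_t=-\nabla\tilde L(W_t)\,dt+\sqrt s\,dB_t \tag{SGD–SDE}$$

then converges to its Gibbs measure at some rate $\lambda_s>0$.

A single barrier between two wells makes $\lambda_s$ exponentially small in $1/s$. But the Villani condition gives more than a gap: it makes the whole spectrum discrete. The law of $W_t$ is a sum of modes, each decaying at its own rate, and $\lambda_s$ describes only the slowest of them. This suggests the following question.

*How many of the modes can be slow, and does their number grow with the net or with the data?*

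This number measures how much the dynamics can remember about its initialization. One might expect it to be huge. The neurons can be permuted, and each new data point adds a non-convex term to the loss. Our answer is as follows.

**Theorem 1.1 (Informal Statement of Theorems 3.2 and 3.3).** *Fix $\lambda>0$ and bounds on the norms of the inputs and of the outer layer. For nets of any width and for any data, all but $\mathrm{polylog}(1/s)$ modes of the SGD–SDE relax within time $1/s$. For sigmoid nets with $\kappa$ above an absolute constant, the worst-case number of modes that survive until time $\exp(s^{-1/2})$ is $\log^{\Theta(\kappa^2)}(1/s)$.*

No non-degeneracy of the critical points is assumed, and the range of $s$ does not depend on the data. The uniformity comes from the following fact.

**Lemma 1.2 (Informal Statement of Lemmas 3.1 and 5.1).** *The loss is strongly convex transversally to a subspace of dimension at most $4\kappa^2$. The marginal of the Gibbs measure on this subspace is locally within a constant factor of $e^{-P}$, for a polynomial $P$ of degree $O(\log(1/s))$. The constants do not depend on the width, the input dimension or the data.*

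**Organization.** Section 2 reviews earlier work. Section 3 states the upper bounds, the lower bounds and a consequence for initialization. Section 4 collects the standard tools we use, and Section 5 proves the upper bounds. Section 6 lists what remains open. Appendices A to C prove the two estimates needed in Section 5, Appendix D proves the lower bounds, and Appendix E treats initialization.

## 2 Related Work

**Review of Spectral Gap Bounds for Neural Losses.** Kumar, Jha and Mukherjee (2025) used the Villani property to analyze Langevin Monte Carlo on depth 2 nets, at rates governed by $\lambda_s$. The unregularized logistic loss is Lipschitz, so the perturbation theorem of Brigati and Pedrotti (2024) gives $\lambda_s\ge\lambda e^{-C/s}$ for $s\le1$, with $C$ independent of the size of the net. In the mean-field scaling, Chewi, Nitanda and Zhang (2024) and Wang (2024) proved log-Sobolev inequalities that are uniform in the width. For general data their constants are also exponential in the inverse temperature. Tsipory et al. (2026) and Tiwary, Jhajharia and Banerjee (2026) obtain stronger guarantees when the width is large compared with the number of data. These works do not count small eigenvalues.

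**Review of Small Eigenvalue Asymptotics.** For a fixed Morse potential and $s\to0$, exponentially small eigenvalues correspond to local minima (Helffer, Klein and Nier, 2004; Bovier, Gayrard and Klein, 2005). Degenerate potentials are treated by Le Peutrec, Nier and Viterbo (2020) and by Delande (2024). A manifold of minimizers produces eigenvalues of order $s$ (Gong, He and Shen, 2025). In these results the admissible range of $s$ depends on the potential, so they give no bound that is uniform over nets and data.

**Review of Higher-Order Spectral Gaps.** Koehler, Lee and Vuong (2024) showed that a gap above the $k$-th eigenvalue gives fast mixing from about $k$ samples of the target. They obtain such gaps by writing the target as a mixture of $k$ rapidly mixing measures. For nearly low-rank Ising models they discretize a low-dimensional latent variable, following Koehler, Lee and Risteski (2022). Discretizing the subspace of Lemma 1.2 in this way would make $k$ a power of $1/s$. Our count is polylogarithmic.

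**Related Work on the Proof Techniques.** Our passage from a marginal to the full measure is a two-scale argument in the manner of Otto and Reznikoff (2007). Minimizing out the convex variables is the classical Lyapunov–Schmidt reduction. Convexity of the loss in the logits is used to compare with a product over neurons in Chewi, Nitanda and Zhang (2024). Taylor approximation followed by Bézout's theorem goes back at least to Yomdin (1987), and Buhovsky et al. (2023) use it to get polylogarithmic coarse counts of zeros. Appendix C borrows the change of coordinates in the Yomdin–Gromov parametrization (Gromov, 1987). Unweighted Poincaré inequalities on subanalytic domains appear in Valette and Valette (2021), whereas we need exponential weights and polynomial dependence on the degree.

To our knowledge, no earlier bound on the number of slow modes of these losses is both uniform in the net and the data and smaller than every power of $1/s$.

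## 3 Setup and Main Results

**Definition 1 (The Net and the Loss).** Let $a\in\mathbb R^p$ be fixed with $\|a\|_2\le A$, and let $W\in\mathbb R^{p\times d}$ have rows $w_j$. The data $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i=1,\dots,n$, satisfy $\|x_i\|\le B$. Put

$$f_i(W)=\sum_{j=1}^p a_j\sigma(w_j\cdot x_i),\qquad \ell_i(t)=\log(1+e^{-y_it}),$$

$$L_0(W)=\frac1n\sum_{i=1}^n\ell_i(f_i(W)),\qquad \tilde L(W)=L_0(W)+\frac\lambda2\|W\|^2 .$$

Here $\lambda>0$, and weight space carries the Frobenius norm. The Gibbs measure is $\mu_s\propto e^{-2\tilde L/s}$.

**Definition 2 (Properties of the Activation $\sigma$).** The function $\sigma:\mathbb R\to\mathbb R$ extends holomorphically to a strip $|\mathrm{Im}\,z|<\rho_\sigma$, on which $|\sigma'|\le M_1$. By Cauchy's estimates, $M_2=\sup_{\mathbb R}|\sigma''|$ and $M_3=\sup_{\mathbb R}|\sigma'''|$ are finite. We set

$$\kappa=M_2AB^2/\lambda .$$

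Sigmoid, tanh and SoftPlus satisfy Definition 2. We call a constant *size-free* if it depends only on $\sigma,A,B,\lambda$. The letters $C,c$ denote positive size-free constants that may change from line to line.

**Definition 3 (The Non-Convex Subspace).** Let $S=\frac1n\sum_ix_ix_i^\top$. Let $H_j\subset\mathbb R^d$ be spanned by the eigenvectors of $S$ whose eigenvalue $\gamma$ satisfies $M_2|a_j|\gamma>\lambda/2$. Put

$$\mathcal U=\{W: w_j\in H_j\text{ for all }j\},\qquad \mathcal V=\mathcal U^\perp,\qquad D=\dim\mathcal U .$$

**Lemma 3.1.** *We have $\|\nabla L_0\|\le M_1AB$ and $\|\nabla^2L_0\|_{\rm op}\le C$, and $\tilde L$ is a Villani function for every $\lambda>0$. Moreover $D\le4\kappa^2$, and $\tilde L$ is $\lambda/2$-strongly convex on every translate of $\mathcal V$.*

*Proof.* We have $|\ell_i'|\le1$, $0\le\ell_i''\le1/4$ and $\|\nabla f_i\|\le M_1AB$. For a direction $Y$ with rows $Y_j$,

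$$\nabla^2L_0[Y,Y]=\frac1n\sum_i\Big(\ell_i''\,\langle\nabla f_i,Y\rangle^2+\ell_i'\sum_ja_j\sigma''(w_j\cdot x_i)(Y_j\cdot x_i)^2\Big).$$

The two norm bounds follow. Hence $\tilde L$ grows quadratically and $\|\nabla\tilde L\|^2/s-\Delta\tilde L\to\infty$ at infinity for every $s>0$, which gives the Villani conditions.

The same formula gives $\nabla^2L_0[Y,Y]\ge-M_2\sum_j|a_j|\,Y_j^\top SY_j$. For $Y\in\mathcal V$ this is at least $-\frac\lambda2\|Y\|^2$. Finally, $\mathrm{tr}\,S\le B^2$ gives $\dim H_j\le 2M_2|a_j|B^2/\lambda$. Dimensions are integers, so $D\le\sum_j(\dim H_j)^2\le4\kappa^2$. ∎

The operator $-\frac s2\Delta+\nabla\tilde L\cdot\nabla$ on $L^2(\mu_s)$ is unitarily equivalent to the Schrödinger operator

$$-\frac s2\Delta+\frac12\Big(\frac{\|\nabla\tilde L\|^2}{s}-\Delta\tilde L\Big). \tag{3.1}$$

Its potential tends to infinity, so its spectrum is discrete (Reed and Simon, 1978, Theorem XIII.67). Write the eigenvalues as $0=E_0<E_1\le E_2\le\cdots$, so that $E_1=\lambda_s$. We study

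$$N_s(E)=\#\{k\ge0:E_k\le E\}.$$

If $D=0$ the loss is strongly convex and $E_1\ge\lambda/2$. We therefore assume $D\ge1$.

**Theorem 3.2 (Few Slow Modes for Any Width and Any Data).** *There are size-free constants $s_0,c,C>0$, and an exponent $q$ depending only on $D$, such that for all $0<s\le s_0$:*

*(a)* $\quad N_s(s^{2D})\le C\log^D(1/s)$;

*(b)* $\quad N_s(E)\le C\,(1+E/s)^{D/2}\log^q(1/s)$ *for all $0<E\le c$.*

*In particular, $N_s(s)=O(\log^q(1/s))$.*

We note three features of this result. *Firstly,* $p$, $d$ and $n$ do not appear in it, although the operator acts on functions of $pd$ variables. *Secondly,* the outer layer enters only through $\|a\|_2$. This is the norm that appears in the threshold $\lambda_c$ of Gopalani, Jha and Mukherjee (2024), but we do not need $\lambda>\lambda_c$. *Thirdly,* all our statements concern the SGD–SDE. We make no claim about the mini-batch iterates.

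### 3.1 Sharpness of the Exponent and of the Threshold

**Theorem 3.3 (Sigmoid Nets With Many Slow Modes).** *Let $\sigma(t)=1/(1+e^{-t})$. There is an absolute constant $c_0>0$ with the following property. Let $A,B,\lambda$ be such that $D_0=\lfloor c_0\kappa^2\rfloor\ge1$. For every sufficiently small $s$, each of the following holds for some net with $\|a\|_2=A$ and some data in the ball of radius $B$ in $\mathbb R^3$:*

*(a)* $\quad N_s(\exp(-s^{-1/2}))\ge(c\log(1/s))^{D_0}$;

*(b)* $\quad N_s(E)\ge(cE/s)^{D_0/2}$ *for all $E>0$.*

Let $N_s^*(E)$ be the supremum of $N_s(E)$ over all sigmoid nets and data as in Definition 1. Suppose $D_0\ge1$ and fix $\eta\in(0,1)$. For small $s$, the two theorems give

$$N_s^*(E)=\log^{\Theta(\kappa^2)}(1/s)\quad\text{for }e^{-s^{-1/2}}\le E\le s^{8\kappa^2},\qquad\qquad N_s^*(s^{1-\eta})=s^{-\Theta(\eta\kappa^2)},$$

with absolute constants in $\Theta$. So the count passes from polylogarithmic to polynomial at the time scale $s^{-1+o(1)}$.

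These examples occur above the threshold $\lambda_c$ as well. For the sigmoid $\lambda_c=A^2B^2/32$, so $\lambda=2\lambda_c$ gives $\kappa=16M_2/A$, which is large when $A$ is small.

### 3.2 Fast Convergence From Polylogarithmically Many Initial Points

Gopalani, Jha and Mukherjee (2024) require the initial law $\rho_0$ to be close to $\mu_s$ in the norm $\|\rho_0-\mu_s\|_{\mu_s^{-1}}=\|d\rho_0/d\mu_s-1\|_{L^2(\mu_s)}$. For the diffusion, Theorem 3.2 shows that polylogarithmically many linear conditions suffice. Let $e_k$ be the orthonormal eigenfunctions and let $\rho_t$ be the law of $W_t$.

**Corollary 3.4.** *Let $s\le s_0$ and $N=N_s(s)=O(\log^q(1/s))$.*

*(i) If $d\rho_0/d\mu_s\in L^2(\mu_s)$ and $\int e_k\,d\rho_0=0$ for $1\le k<N$, then $\|\rho_t-\mu_s\|_{\mu_s^{-1}}\le e^{-st}\|\rho_0-\mu_s\|_{\mu_s^{-1}}$.*

*(ii) There is a law $\rho_0$ supported on at most $N+1$ weight matrices such that, for every $\epsilon\in(0,1)$,*

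$$\|\rho_t-\mu_s\|_{\mu_s^{-1}}\le\epsilon\qquad\text{whenever}\qquad t\ge C\Big(pd\log\frac1s+\frac1s\log\frac1{s\epsilon}\Big).$$

The rate $\lambda_s$ appears in neither statement. Part (ii) asserts that the initial points exist and does not give a way to compute them.

## 4 Overview of the Standard Tools

**Min–max principle.** The eigenvalue $E_N$ is the infimum, over $(N+1)$-dimensional spaces of test functions $\phi$, of the largest Rayleigh quotient $\frac s2\int\|\nabla\phi\|^2d\mu_s/\int\phi^2d\mu_s$. The test functions may be taken in $C_c^\infty$, or bounded and Lipschitz. If the quotient is at least $E$ on the common kernel in $C_c^\infty$ of $N$ linear functionals, then $E_N\ge E$.

**Strong log-concavity.** A probability measure proportional to $e^{-V}$ with $\nabla^2V\succeq\alpha I$ satisfies $\mathrm{Var}\,\phi\le\alpha^{-1}\mathbb E\|\nabla\phi\|^2$ (Bakry, Gentil and Ledoux, 2014, Section 4.8).

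**Semialgebraic geometry.** A subset of $\mathbb R^k$ has *complexity at most $M$* if it is a Boolean combination of sign conditions on at most $M$ real polynomials of degree at most $M$. The coefficients are unrestricted. The complexity of a function is that of its graph. We use the following facts, in which the exponents do not depend on $M\ge2$ (Basu, Pollack and Roy, 2006, Chapters 5, 11 and 14; van den Dries, 1998, Chapter 7).

1. A set defined from sets of complexity at most $M$ by a first-order formula of bounded length has complexity $M^{O(1)}$.
2. Any $M$ sets of complexity at most $M$ admit an adapted cylindrical decomposition into $M^{O(1)}$ cells of complexity $M^{O(1)}$. The open cells are *bands* $\{(y,t):y\in Y,\ \varphi_0(y)<t<\varphi_1(y)\}$, with $Y$ an open cell and $\varphi_0,\varphi_1$ continuous.
3. A semialgebraic function is $C^1$ outside a set of lower dimension. This set and the partial derivatives are first-order definable.

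We also use Bézout's bound: $k$ polynomial equations of degree at most $m$ in $k$ unknowns have at most $m^k$ non-degenerate solutions.

## 5 Proof of Theorem 3.2

Assume $s\le1/2$. Write $W=u+v$ with $u\in\mathcal U\cong\mathbb R^D$ and $v\in\mathcal V$. Let $\xi$ be a centered Gaussian vector in $\mathcal V$ with covariance $\frac s{2\lambda}I$. The marginal of $u$ under $\mu_s$ is $\nu\propto e^{-V}$, where

$$V(u)=\frac{\lambda\|u\|^2}s-\log\mathbb E\,e^{-2L_0(u+\xi)/s},\qquad \nabla V(u)=\frac2s\big(\lambda u+\mathbb E_{\mu_s}[\nabla_uL_0\mid u]\big). \tag{5.1}$$

Fix a size-free $R$ such that $\lambda r^2-2M_1ABr-D\ge1$ for all $r\ge R$, and let $Q_0=[-R,R]^D$. By (5.1), $\|\nabla V\|\le C/s$ on $Q_0$.

The proof rests on two estimates. The first is proved in Appendices A and B, and the second in Appendix C.

**Lemma 5.1.** *There is a size-free $h_0\in(0,1]$ with the following property. On every cube $Q\subset Q_0$ of side at most $h_0$, there is a polynomial $P$ of degree at most $m=\lceil\log_2(1/s)\rceil+1$ with $|V-P|\le C$.*

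**Proposition 5.2.** *For each $k\ge1$ there is $q_k$ such that the following holds for all $M\ge2$. Let $\Omega\subset[0,1]^k$ and $U:\Omega\to[-e^M,e^M]$ have complexity at most $M$. Then there are at most $M^{q_k}$ disjoint open sets $\Omega_\alpha\subset\Omega$, covering $\Omega$ up to Lebesgue measure $e^{-M}$, such that*

$$\inf_{b\in\mathbb R}\int_{\Omega_\alpha}(g-b)^2e^{-U}\le M^{q_k}\int_{\Omega_\alpha}\|\nabla g\|^2e^{-U}\qquad\text{for all }g\in C^1(\Omega_\alpha).$$

We first reduce the theorem to inequalities on $Q_0$.

**Lemma 5.3.** *Suppose that $\int_{Q_0}g^2d\nu\le\tau\int_{Q_0}\|\nabla g\|^2d\nu$ for all $g\in C^1_c(\mathbb R^D)$ in the common kernel of $N$ linear functionals. Then $E_N\ge cs/(s+\tau)$.*

*Proof.* Let $\phi\in C_c^\infty(\mathbb R^{p\times d})$ and $g(u)=\mathbb E[\phi\mid u]$, and suppose that $g$ lies in the kernel. This imposes $N$ linear conditions on $\phi$.

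By Lemma 3.1, the conditional law of $v$ given $u$ has Poincaré constant at most $s/\lambda$. Hence

$$\int\phi^2d\mu_s\le\int g^2d\nu+\frac s\lambda\int\|\nabla\phi\|^2d\mu_s. \tag{5.2}$$

Differentiation gives $\nabla g=\mathbb E[\nabla_u\phi\mid u]-\frac2s\mathrm{Cov}(\phi,\nabla_uL_0\mid u)$. In each unit direction, apply Cauchy–Schwarz and then the conditional Poincaré inequality to both factors. The covariance thus has norm at most $\frac s\lambda\sup\|\nabla^2L_0\|_{\rm op}\,\mathbb E[\|\nabla\phi\|^2\mid u]^{1/2}$. Therefore

$$\int\|\nabla g\|^2d\nu\le C\int\|\nabla\phi\|^2d\mu_s. \tag{5.3}$$

To control $g$ outside $Q_0$, integrate by parts:

$$\int g^2(u\cdot\nabla V-D)\,d\nu=2\int g\,u\cdot\nabla g\,d\nu\le\frac\lambda s\int g^2\|u\|^2d\nu+\frac s\lambda\int\|\nabla g\|^2d\nu .$$

By (5.1) this gives

$$\int g^2\big(\lambda\|u\|^2-2M_1AB\|u\|-sD\big)d\nu\le\frac{s^2}\lambda\int\|\nabla g\|^2d\nu .$$

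The bracket is at least $1$ outside $Q_0$ and at least $-C$ on $Q_0$. Hence $\int g^2d\nu\le C(\tau+s^2)\int\|\nabla g\|^2d\nu$. With (5.2) and (5.3) we obtain $\int\phi^2d\mu_s\le C(\tau+s)\int\|\nabla\phi\|^2d\mu_s$, and the min–max principle applies. ∎

Tile $Q_0$ by equal cubes $Q$ of side $h\le h_0$. Divide each $Q$ into $T^D$ equal closed *boxes* of side $r=h/T$, where $T=\lceil1/s\rceil$. On each box, $V$ oscillates by at most $C$. We impose conditions on each $Q$ separately, using its polynomial $P$ from Lemma 5.1.

**Proof of (a).** Take $h$ size-free. By Sard's theorem we can add an arbitrarily small linear function to $P$ so that its restriction to every open face of $Q$ has only non-degenerate critical points. By Bézout's bound, the number of local minima of $P$ on $Q$ is then at most

$$\sum_{k=0}^D\binom Dk2^{D-k}(m-1)^k=(m+1)^D .$$

For each local minimum, mark one box containing it. We require that the Lebesgue mean $g_\square$ of $g$ vanish on every marked box $\square$.

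Take any box $\square_0$ and a point $u\in\square_0$. The connected component of $u$ in $Q\cap\{P\le P(u)\}$ contains a local minimum of $P$ on $Q$. The closed boxes meeting this component are connected through common faces, since the boxes containing any one point are. So there is a chain of distinct face-adjacent boxes $\square_0,\dots,\square_k$, ending at a marked box, on which $V\le V(u)+C$.

The ordinary Poincaré inequality gives

$$|g_{\square_l}-g_{\square_{l+1}}|^2\le Cr^{2-D}\int_{\square_l\cup\square_{l+1}}\|\nabla g\|^2 .$$

Since $k<T^D$, summing along the chain and using Cauchy–Schwarz yields

$$\int_{\square_0}g^2\le2\int_{\square_0}(g-g_{\square_0})^2+2r^Dg_{\square_0}^2\le Cr^2T^D\int_{\bigcup_l\square_l}\|\nabla g\|^2 .$$

Multiply by $e^{-V(u)}$. This factor is comparable to $e^{-V}$ on $\square_0$ and is at most $Ce^{-V}$ on the chain. Summing over $\square_0$ gives

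$$\int_Qg^2d\nu\le Cr^2T^{2D}\int_Q\|\nabla g\|^2d\nu .$$

Lemma 5.3 now applies with $\tau=Cs^{2-2D}$ and $N\le C(m+1)^D$. It gives $E_N\ge cs^{2D-1}$, which exceeds $s^{2D}$ for $s\le s_0$. ∎

**Proof of (b).** Rescale $Q$ to the unit cube, and let $U$ be $P$ minus its value at the center. Then $|U|\le C/s$. Apply Proposition 5.2 with $M=C\log(1/s)$, where $C$ is large enough that its hypotheses hold and $e^{-M}\le T^{-D}/2$.

We require that $g$ have mean zero for the weight $e^{-P}$ on each of the resulting pieces. Let $\Omega'\subset Q$ be their union. Undoing the rescaling and using $|V-P|\le C$, we get

$$\int_{\Omega'}g^2d\nu\le Ch^2M^{q_D}\int_Q\|\nabla g\|^2d\nu .$$

By the choice of $M$, the set $\Omega'$ fills at least half of every box $\square$. The ordinary Poincaré inequality therefore gives

$$\int_\square g^2\le C\int_{\square\cap\Omega'}g^2+Cr^2\int_\square\|\nabla g\|^2 .$$

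The same holds with $d\nu$, because $V$ has bounded oscillation on $\square$. Summing over boxes and cubes, we may apply Lemma 5.3 with

$$\tau=Ch^2M^{q_D},\qquad N\le Ch^{-D}M^{q_D}.$$

Choose $1/h$ to be of order $1+(EM^{q_D}/s)^{1/2}$, with a large size-free constant. Then $E\tau/s$ is smaller than any prescribed size-free constant. If $E$ is also below a small size-free constant, Lemma 5.3 gives $E_N>E$. This proves (b) with $q=(1+D/2)q_D$. ∎

## 6 Conclusion

The spectral gap of a regularized depth 2 logistic loss can be tiny, but only polylogarithmically many modes are responsible, whatever the size of the net and of the data. Three questions remain.

First, the exponent $q$ comes from iterated cell decompositions and may be far larger than $D$. We have determined the order of the exponent of the logarithm only for rates below $s^{8\kappa^2}$. We do not know whether $N_s(s)\le\log^{O(\kappa^2)}(1/s)$.

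Second, the lower bounds use a large constant logit to decouple the neurons. Sigmoid nets can produce such a logit with bounded $\|a\|_2$ because $\sigma(0)\ne0$. The worst-case exponent for tanh may be smaller.

Third, it would be useful to have an efficient procedure that finds the initial points of Corollary 3.4.

## Appendix A. Towards Lemma 5.1: Integrating Out the Convex Directions

We compare the integral over $\mathcal V$ with a minimum over $\mathcal V$. A direct comparison loses a term of order $\|a\|_1$, which can grow with the width. We avoid this loss by shifting the logits.

The rows $\xi_j$ of $\xi$ are independent, and $\zeta_{ij}=\xi_j\cdot x_i$ is a centered Gaussian of variance at most $Cs$. Define

$$\eta_{ij}(h)=\mathbb E\,\sigma(h+\zeta_{ij})-\sigma(h),\qquad b_i=\sum_ja_j\eta_{ij}(0).$$

Taylor's formula, with the bounds $M_2$ and $M_3$, gives $|\eta_{ij}|\le Cs$ and $|\eta_{ij}'|\le Cs$. The real shifts $b_i$ do not depend on $u$. Put

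$$L_b(W)=\frac1n\sum_i\ell_i(f_i(W)+b_i),\qquad G(u)=\min_{v\in\mathcal V}\Big(L_b(u+v)+\frac\lambda2\|u+v\|^2\Big).$$

The proof of Lemma 3.1 applies unchanged to $L_b$, so the minimizer $v^*(u)$ is unique.

**Lemma A.1.** *For all $u\in\mathcal U$ we have $|V(u)-2G(u)/s|\le C$.*

*Proof.* Let $W^*=u+v^*(u)$, and put $h_{ij}=w_j^*\cdot x_i$, $t_i=f_i(W^*)+b_i$ and $r_i=\ell_i'(t_i)\in[-1,1]$.

We first claim that

$$|\eta_{ij}(h_{ij})-\eta_{ij}(0)|\le Cs|a_j|. \tag{A.1}$$

If $H_j\ne\{0\}$, then $|a_j|\ge\lambda/(2M_2B^2)$, and the bound on $|\eta_{ij}|$ suffices. If $H_j=\{0\}$, then stationarity in $v$ gives $\lambda w_j^*=-\frac{a_j}n\sum_ir_i\sigma'(h_{ij})x_i$. So $|h_{ij}|\le C|a_j|$, and the bound on $|\eta_{ij}'|$ suffices.

Translating the Gaussian integral in (5.1) by $v^*$ gives

$$V(u)-\frac{2G(u)}s=-\log\mathbb E\,e^{-2F/s},\qquad F=\frac1n\sum_i\big[\ell_i(t_i+\varepsilon_i)-\ell_i(t_i)\big]+\lambda\langle v^*,\xi\rangle,$$

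where

$$\varepsilon_i=\sum_ja_j\big[\sigma(h_{ij}+\zeta_{ij})-\sigma(h_{ij})-\eta_{ij}(0)\big].$$

By stationarity, $\lambda\langle v^*,\xi\rangle=-\frac1n\sum_{i,j}r_ia_j\sigma'(h_{ij})\zeta_{ij}$. Since $0\le\ell_i''\le1/4$, it follows that

$$\sum_jR_j\le F\le\sum_jR_j+\frac1{8n}\sum_i\varepsilon_i^2, \tag{A.2}$$

where

$$R_j=\frac{a_j}n\sum_ir_i\big[\sigma(h_{ij}+\zeta_{ij})-\sigma(h_{ij})-\sigma'(h_{ij})\zeta_{ij}-\eta_{ij}(0)\big].$$

Each $R_j$ is a function of $\xi_j$ alone.

*Upper bound.* By (A.1), $|\mathbb ER_j|\le Csa_j^2$ and $|\mathbb E\varepsilon_i|\le Cs$. By independence, $\mathrm{Var}\,\varepsilon_i\le\sum_ja_j^2M_1^2\,\mathbb E\zeta_{ij}^2\le Cs$. Hence $\mathbb EF\le Cs$, and Jensen's inequality gives $V-2G/s\le C$.

*Lower bound.* Fix $j$ and let $X=-\frac2s\big(R_j(\xi_j)-R_j(0)\big)$. By Taylor's formula,

$$|X|\le Z:=\frac{M_2|a_j|}s\,\xi_j^\top S\xi_j=\frac12\sum_l\theta_l\,g_l^2 .$$

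Here the $g_l$ are independent standard Gaussians, and $\theta_l=M_2|a_j|\gamma_l/\lambda$ for the eigenvalues $\gamma_l$ of $S$ on $H_j^\perp$. Thus $0\le\theta_l\le1/2$ and $\theta:=\sum_l\theta_l\le C|a_j|$. We have $\mathbb EZ=\theta/2$ and

$$\log\mathbb Ee^Z=-\frac12\sum_l\log(1-\theta_l)\le\min\Big(\theta,\frac{\theta+\theta^2}2\Big).$$

If $\theta\ge1$, this gives $\log\mathbb Ee^X-\mathbb EX\le\frac32\theta\le\frac32\theta^2$. If $\theta\le1$, we use $e^x\le1+x+x^2$ on $[0,1]$ to get

$$\log\mathbb Ee^X-\mathbb EX\le\mathbb E(e^X-1-X)\le\mathbb E(e^Z-1-Z)\le\tfrac32\theta^2 .$$

In both cases $\log\mathbb Ee^{-2R_j/s}\le\frac2s|\mathbb ER_j|+\frac32\theta^2\le Ca_j^2$. By (A.2) and independence, $\log\mathbb Ee^{-2F/s}\le C\sum_ja_j^2\le C$. ∎

## Appendix B. Bounding the Degree of the Approximating Polynomial

Complexify weight space and give it the Hermitian Frobenius norm. Choose $\rho>0$ with $\rho B<\rho_\sigma$ and $M_1AB\rho\le\pi/2$. On the tube $\|\mathrm{Im}\,W\|<\rho$, each $f_i$ is holomorphic and

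$$|\mathrm{Im}\,f_i(W)|\le M_1B\sum_j|a_j|\,\|\mathrm{Im}\,w_j\|\le\pi/2 .$$

The function $\ell_i$ is holomorphic for $|\mathrm{Im}\,t|<\pi$, and $|\ell_i'(t)|=|1+e^{y_it}|^{-1}\le1$ for $|\mathrm{Im}\,t|\le\pi/2$. Hence $\Phi=\nabla L_b$ is holomorphic on the tube and satisfies $\|\Phi\|\le M_1AB$, whatever the real shifts $b_i$ are. Cauchy's estimates bound the operator norms of $\Phi'$ and $\Phi''$ by $C$ on the tube of half the radius.

Fix $u_0\in Q_0$, let $v_0=v^*(u_0)$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. The operator $\Lambda=\lambda I+\Pi\,\Phi'(u_0+v_0)|_{\mathcal V}$ is real symmetric and at least $\lambda/2$. Consider the map

$$\Psi_u(v)=v-\Lambda^{-1}\big(\lambda v+\Pi\,\Phi(u+v)\big).$$

Its derivative in $v$ is $\Lambda^{-1}\Pi\big(\Phi'(u_0+v_0)-\Phi'(u+v)\big)$. There is a size-free $\rho_1$ such that this has norm at most $1/2$ when $\|u-u_0\|\le\rho_1$ and $\|v-v_0\|\le\rho_1$. Also $\|\Psi_u(v_0)-v_0\|\le C\|u-u_0\|$.

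So there is a size-free $\rho_2\le\rho_1$ such that, for complex $u$ with $\|u-u_0\|<\rho_2$, the map $\Psi_u$ is a contraction of the closed ball of radius $\rho_1$ about $v_0$. Its fixed point $v(u)$ is holomorphic, being a uniform limit of holomorphic iterates. For real $u$ it is real and stationary, so it equals $v^*(u)$.

Thus $G$ extends holomorphically to the ball $\|u-u_0\|<\rho_2$. Its gradient there is $\lambda u+(I-\Pi)\Phi(u+v(u))$, which is bounded by $C$. So $|G-G(u_0)|\le C$ on this ball.

Let $G_m$ be the Taylor polynomial of $G$ of degree $m$ at $u_0$. Cauchy's estimates along complex lines give $|G-G_m|\le C2^{-m}\le Cs$ on the ball of radius $\rho_2/2$. Take $u_0$ to be the center of $Q$, and set $h_0=\min(1,\rho_2/\sqrt D)$ and $P=2G_m/s$. Together with Lemma A.1, this proves Lemma 5.1. ∎

## Appendix C. Poincaré Inequalities for Semialgebraic Potentials

We prove Proposition 5.2 by induction on $k$. Here $\mathrm{poly}(K)$ denotes a bound $K^{C_k}$ with $C_k$ depending only on $k$.

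**Step I: Dimension one.** Let $w$ be a bounded, positive, non-increasing weight on an interval of length at most $1$. Let $Z$ be its mass and $b$ the weighted mean of $g$. Then

$$\int(g-b)^2w=\frac1Z\iint_{t<t'}(g(t)-g(t'))^2w(t)w(t')\le\frac1Z\int g'(r)^2\Big(\int_{t<r}w\Big)\Big(\int_{t'>r}w\Big)dr\le\int g'^2w. \tag{C.1}$$

The last step uses $\int_{t'>r}w\le w(r)$. By reflection, (C.1) also holds for non-decreasing weights. When $k=1$, the set $\Omega$ is, up to finitely many points, a union of $\mathrm{poly}(M)$ open intervals on which $U$ is monotone. This proves the base case.

**Step II: Monotone fibers.** Let $k\ge2$. Let $K\ge M$ be an integer, to be fixed at the end, and put $\delta=e^{-K}$. We ignore null sets throughout.

Decompose $\Omega$ into $\mathrm{poly}(K)$ bands on which $U(y,t)$ is $C^1$ and $\partial_tU$ has constant sign. On each fiber $\int|\partial_tU|\,dt\le2e^M$. So the part of a band where $|\partial_tU|>1/\delta$ has measure at most $2e^M\delta$. Discard this part and decompose again. Then discard the fibers shorter than $\delta$, at a cost of at most $\delta$ per band.

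We treat each remaining band separately. After reflecting $t$ if necessary, $0\le\partial_tU\le1/\delta$ on it.

Let $U_0(y)=\inf_tU(y,t)$. For each integer $i\ge0$, the set

$$I_i(y)=\{t: i\le U(y,t)-U_0(y)<i+1\}$$

is an interval. Call its length $l_i(y)$. The bound on $\partial_tU$ gives $l_0\ge\delta$, and therefore $\sum_{i>K}e^{-i}l_i\le\delta\le l_0$.

Partition the base according to the first index $i\in\{0,\dots,K\}$ that maximizes $e^{-i}l_i(y)$. On the part with index $i$, put $\omega(y)=e^{-U_0(y)-i}l_i(y)$. Then

$$l_i(y)\ge\delta,\qquad Z(y):=\int e^{-U(y,t)}dt\le(K+2)\,\omega(y). \tag{C.2}$$

Let $[\psi_0(y),\psi_1(y)]$ be the middle third of $I_i(y)$. Refine the base into $\mathrm{poly}(K)$ open cells on which $\psi_0$ and $\psi_1$ are $C^1$. For a function $g$ on the band, define the average

$$\bar g(y)=\int_0^1g\big(y,(1-\theta)\psi_0(y)+\theta\psi_1(y)\big)\,d\theta .$$

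If $g$ is $C^1$, so is $\bar g$. On $I_i(y)$ we have $e^{-U}\ge\omega/(e\,l_i)$. Hence for every $\phi\ge0$,

$$\omega(y)\,\bar\phi(y)\le3e\int\phi(y,t)\,e^{-U(y,t)}dt. \tag{C.3}$$

Let $b(y)$ be the weighted mean of $g$ on the fiber. Apply (C.3) to $\phi=(g-b)^2$, and use (C.2) and (C.1). This gives

$$\int(g-\bar g)^2e^{-U}dt=\int(g-b)^2e^{-U}dt+Z\,(\bar g-b)^2\le\big(1+3e(K+2)\big)\int(\partial_tg)^2e^{-U}dt. \tag{C.4}$$

**Step III: New coordinates on the base.** The derivatives of $\psi_0$ and $\psi_1$ may be large, so we reparametrize. Let

$$\Gamma(y)=(y,\psi_0(y),\psi_1(y))\in[0,1]^{k+1}.$$

Refine the base so that, on each open cell, one fixed $(k-1)\times(k-1)$ minor of $\Gamma'$ has the largest absolute value. Call this value $J(y)$. We have $J\ge1$, since one of the minors equals $1$. Let $\pi(y)\in[0,1]^{k-1}$ consist of the corresponding coordinates of $\Gamma$. By Cramer's rule, every entry of $\Gamma'(\pi')^{-1}$ lies in $[-1,1]$.

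The map $\pi$ is a semialgebraic local diffeomorphism, so its fibers are finite. Take a cylindrical decomposition adapted to $\{(z,y):z=\pi(y)\}$, with the $z$ coordinates first. Each cell in this set is the graph of a continuous map $y=\chi(z)$ over a cell $\mathcal Z$.

If $\mathcal Z$ is not open, then $\chi(\mathcal Z)$ is null. If it is open, then $\chi$ is locally an inverse of $\pi$, and hence a $C^1$ diffeomorphism onto an open set. These $\mathrm{poly}(K)$ open sets are disjoint and cover the base cell up to a null set.

Fix one such $\chi$. Its Jacobian has absolute value $1/J\le1$. Discard the points with $J>1/\delta$, whose image has measure at most $\delta$. On the remainder $1\le J/l_i\le e^{2K}$, and we define

$$\tilde U=\big(U_0+i+\lfloor\log(J/l_i)\rfloor\big)\circ\chi .$$

The floor takes at most $2K+1$ values, each on a set of complexity $\mathrm{poly}(K)$. So $\tilde U$ is semialgebraic of complexity $\mathrm{poly}(K)$, and $|\tilde U|\le e^M+3K$. Under $\chi$, the measure $\omega(y)\,dy$ corresponds to a measure within a factor $e$ of $e^{-\tilde U(z)}dz$. The bound on $\Gamma'(\pi')^{-1}$ and the chain rule give

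$$\|\nabla(\bar g\circ\chi)\|^2\le k^2\,\overline{\|\nabla g\|^2}\circ\chi. \tag{C.5}$$

**Step IV: Induction.** Apply the induction hypothesis to $\tilde U$ with a parameter $\tilde M=\mathrm{poly}(K)$ satisfying $\tilde M\ge K$. It produces $\mathrm{poly}(K)$ open sets $\mathcal Z_\alpha$. The set left uncovered has measure at most $\delta$, and so does its image under $\chi$.

Let $\Omega_\alpha$ be the part of the band above $Y_\alpha=\chi(\mathcal Z_\alpha)$, and let $g\in C^1(\Omega_\alpha)$. The induction hypothesis, (C.5) and (C.3) give

$$\inf_b\int_{Y_\alpha}(\bar g-b)^2\omega\,dy\le\mathrm{poly}(K)\int_{Y_\alpha}\overline{\|\nabla g\|^2}\,\omega\,dy\le\mathrm{poly}(K)\int_{\Omega_\alpha}\|\nabla g\|^2e^{-U}.$$

Now use $(g-b)^2\le2(g-\bar g)^2+2(\bar g-b)^2$, together with (C.4) and (C.2). This gives the required inequality on $\Omega_\alpha$ with constant $\mathrm{poly}(K)$.

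In total there are $\mathrm{poly}(K)$ pieces, and the discarded measure is at most $\mathrm{poly}(K)\,e^{M-K}$. Take $K=\lceil C_k'M\rceil$ with $C_k'$ large enough that this is at most $e^{-M}$ for all $M\ge2$. ∎

## Appendix D. Proof of Theorem 3.3

Here $\sigma$ is the sigmoid. We build a single-neuron potential with a circle of minimizers, which can be broken into many shallow wells. We then realize $D_0$ nearly independent copies of it in one net.

**Step I: One neuron.** Write $z=(z_0,r\cos\vartheta,r\sin\vartheta)\in\mathbb R^3$. For an integer $m\ge2$ and $\iota\in\{0,1\}$, define

$$\varphi(z)=\frac12\sigma(-z_0)+\frac12\int_0^{2\pi}\sigma\big(z_0+r\cos(\theta-\vartheta)\big)\frac{1+\iota\cos m\theta}{2\pi}\,d\theta+\varepsilon\|z\|^2 .$$

Then

$$\varphi=\varphi_0(z_0,r)+\frac\iota2\,c_m(z_0,r)\cos m\vartheta,\qquad c_m(z_0,r)=\int_0^{2\pi}\sigma(z_0+r\cos\theta)\cos m\theta\,\frac{d\theta}{2\pi},$$

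where $\varphi_0$ depends on neither $m$ nor $\iota$.

On the axis $r=0$ we have $\varphi_0\ge1/2$, because $\sigma(t)+\sigma(-t)=1$. The sigmoid is strictly concave on $[0,2]$, so the average of $\sigma(1+\cos\theta)$ is less than $\sigma(1)$. We can therefore fix an absolute $\varepsilon>0$ with $\varphi_0(1,1)<1/2$. The set of minimizers of $\varphi_0$ is then compact and avoids the axis. Fix one minimizer $(z_0^*,r^*)$, with value $\varphi^*$, and write $c_m^*=c_m(z_0^*,r^*)$.

We claim that there is $\varrho>1$ with

$$\max(|c_m^*|,|c_{m+1}^*|)\ge c\,\varrho^{-m}\qquad\text{for all large }m. \tag{D.1}$$

The numbers $c_m^*$ are the Laurent coefficients, on the unit circle, of $\sigma\big(z_0^*+r^*(\zeta+\zeta^{-1})/2\big)$. The poles of this function outside the unit circle are simple and non-real. There is one for each $k\in\mathbb Z$, determined by

$$\frac{\zeta+\zeta^{-1}}2=t_k:=\frac{-z_0^*+\mathrm i\pi(2k+1)}{r^*}.$$

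Since $|\zeta|+|\zeta|^{-1}=|t_k-1|+|t_k+1|$ increases with $|2k+1|$, the nearest poles form a single conjugate pair $\varrho e^{\pm\mathrm i\theta_0}$ with $0<\theta_0<\pi$. Moving the contour past them gives

$$c_m^*=\varrho^{-m}\big(b\cos(m\theta_0+\theta_1)+o(1)\big),\qquad b\ne0 .$$

Two angles differing by $\theta_0$ cannot both have cosine near zero. This proves (D.1).

**Step II: Realizing a product measure.** Put $\alpha=\lambda/(\varepsilon B^2)$ and $c_0=\varepsilon^2/(2M_2^2)$, so that $D_0=\lfloor A^2/(2\alpha^2)\rfloor$. Let $\nu_*\propto e^{-2\alpha\varphi/s}$ on $\mathbb R^3$.

Fix $s$, $m$ and $\iota$. We claim that there are a net and data for which the $\mu_s$-marginal of the first $D_0$ neurons lies between $\frac12\nu_*^{\otimes D_0}$ and $2\nu_*^{\otimes D_0}$, in the coordinates $z_j=Bw_j/\sqrt2$.

Give the first $D_0$ neurons the outer weight $\alpha$. Add $p'$ further neurons with outer weight $\beta=\big((A^2-D_0\alpha^2)/p'\big)^{1/2}$. Then $\|a\|_2=A$ and $p'\beta\ge A\sqrt{p'/2}$.

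As inputs, take $n_0$ copies of $\frac B{\sqrt2}(-1,0,0)$ and the $n_0$ points $\frac B{\sqrt2}(1,\cos\theta_i,\sin\theta_i)$. Here $\theta_i$ is the $(i/n_0)$-quantile of the density $(1+\iota\cos m\theta)/2\pi$. Label every input $-1$. Since $\log(1+e^t)=t+\log(1+e^{-t})$,

$$\tilde L(W)=\sum_j\Big[\frac{a_j}n\sum_i\sigma(w_j\cdot x_i)+\frac\lambda2\|w_j\|^2\Big]+\frac1n\sum_i\log\big(1+e^{-f_i(W)}\big).$$

The function $\theta\mapsto\sigma(z_0+r\cos(\theta-\vartheta))$ has total variation at most $2$. So for $j\le D_0$, the $j$-th bracket is within $\alpha/n_0$ of $\alpha\varphi(z_j)$, uniformly in $z_j$.

Integrating out the last $p'$ neurons contributes, up to a constant, the factor

$$\mathbb E\exp\Big(-\frac2{sn}\sum_i\log(1+e^{-f_i})\Big)\le1. \tag{D.2}$$

In this expectation the last $p'$ neurons are independent, each with the Gibbs law of its own bracket. That law is at least $e^{-2\beta/s}$ times a centered Gaussian law. Their contribution to $f_i$ therefore has mean at least $\frac12p'\beta e^{-2\beta/s}$ and variance at most $A^2$. It tends to $+\infty$ in probability as $p'\to\infty$.

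The first $D_0$ neurons only increase $f_i$. Hence (D.2) tends to $1$ uniformly in those neurons. Choosing first $n_0$ and then $p'$ large proves the claim.

It follows that, for test functions of the first $D_0$ neurons, Rayleigh quotients may be computed under $\nu_*^{\otimes D_0}$ at the cost of a size-free factor.

**Step III: Proof of (a).** Take $\iota=1$. By (D.1), for small $s$ we can choose $m\ge c\log(1/s)$ with $\delta:=|c_m^*|/2\ge s^{1/3}$.

The half-planes $\vartheta=(\pi/2+2\pi k)/m$ cut $\mathbb R^3$ into $m$ wedges. On their boundaries $\varphi=\varphi_0\ge\varphi^*$. Each wedge contains a point with $\varphi=\varphi^*-\delta$.

Let $g_k=\min\{1,4(\varphi^*-\varphi)_+/\delta\}$ on the $k$-th wedge, and $g_k=0$ elsewhere. This function is Lipschitz and is supported in the ball $\varepsilon\|z\|^2\le1/2$. Near that ball $\|\nabla\varphi\|\le C$, uniformly in $m$.

Thus $\|\nabla g_k\|\le C/\delta$, and $\nabla g_k=0$ where $\varphi<\varphi^*-\delta/4$. On the other hand, the wedge contains a ball of radius $c\delta$ on which $\varphi\le\varphi^*-3\delta/4$ and $g_k=1$. Therefore

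$$\frac{\int\|\nabla g_k\|^2d\nu_*}{\int g_k^2\,d\nu_*}\le C\delta^{-5}e^{-\alpha\delta/s}\le Cs^{-5/3}\exp(-\alpha s^{-2/3}).$$

The $m^{D_0}$ products $\prod_jg_{k_j}(z_j)$ have supports that are disjoint up to null sets. On their span the Rayleigh quotient is at most $Cs^{-2/3}\exp(-\alpha s^{-2/3})$, which is below $\exp(-s^{-1/2})$ for small $s$. The min–max principle gives (a).

**Step IV: Proof of (b).** Take $\iota=0$. Fix $r_0>0$ such that all minimizers of $\varphi_0$ have $r>r_0$. For small $s$ we have $\nu_*(r\ge r_0)\ge1/2$.

The functions $g_k=\min(1,r/r_0)\,e^{\mathrm ik\vartheta}$, $k\in\mathbb Z$, then satisfy $\int|g_k|^2d\nu_*\ge1/2$ and $\|\nabla g_k\|^2\le(1+k^2)/r_0^2$. By rotation invariance, the products $\prod_jg_{k_j}(z_j)$ are orthogonal both in $L^2(\nu_*^{\otimes D_0})$ and for its Dirichlet form.

Using all products with $|k_j|\le K$ gives

$$N_s\big(Cs(1+K^2)\big)\ge(2K+1)^{D_0}\qquad\text{for every integer }K\ge0 .$$

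Together with $N_s(E)\ge1$, this gives (b). ∎

## Appendix E. Proof of Corollary 3.4

The diffusion is reversible, so the density $d\rho_t/d\mu_s$ is obtained from $d\rho_0/d\mu_s$ by multiplying its $k$-th eigenfunction coefficient by $e^{-E_kt}$. This gives (i).

For (ii), Lemma 3.1 and $s\le1/2$ show that the operator (3.1) is at least

$$\frac s2\big(-\Delta+\lambda^2\|W\|^2\big)-Cpd .$$

This harmonic oscillator has eigenvalues $s\lambda(k_1+\dots+k_{pd}+pd/2)$ with integers $k_l\ge0$. By the min–max principle,

$$\sum_ke^{-2E_k}\le e^{Cpd}(1-e^{-2s\lambda})^{-pd}\le(C/s)^{pd}.$$

Let $c$ be the constant of Theorem 3.2(b), and let $t_0=C'pd\log(1/s)$ with $C'$ large and size-free. Then

$$\sum_ke^{-2E_kt_0}\le N_s(c)+e^{-2c(t_0-1)}(C/s)^{pd}\le s^{-C''}$$

for a size-free $C''$.

Let $p_{t_0}(W,\cdot)$ be the transition density relative to $\mu_s$, and put $\mathcal K(W)=\|p_{t_0}(W,\cdot)\|^2_{L^2(\mu_s)}$. Then $\int\mathcal K\,d\mu_s=\sum_ke^{-2E_kt_0}$. On a set of full measure, $\mathcal K(W)$ is finite and

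$$\int p_{t_0}(W,\cdot)\,e_k\,d\mu_s=e^{-E_kt_0}e_k(W)\qquad\text{for }k<N .$$

The mean of the $\mathbb R^N$-valued function $(e_1,\dots,e_{N-1},\mathcal K)$ lies in the convex hull of its values on this set. By Carathéodory's theorem, some law $\rho_0$ supported on at most $N+1$ points of the set has the same mean.

For this initial law, $\int e_k\,d\rho_{t_0}=0$ for $1\le k<N$. By convexity of the squared norm,

$$\|\rho_{t_0}-\mu_s\|^2_{\mu_s^{-1}}\le\int\mathcal K\,d\rho_0\le s^{-C''}.$$

Applying (i) from time $t_0$ completes the proof. ∎
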